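# When to Stop the EM Algorithm: Honest Parametric Bootstrap Confidence Intervals for the Multivariate Fay-Herriot Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric bootstrap confidence intervals for the multivariate Fay-Herriot model can be computed from an EM estimate of the variance-covariance matrix of the random effects. We ask how their coverage depends on the number $t$ of EM steps when there are $m$ small areas and the true matrix may be singular or nearly singular. Call the interval honest if its worst-case coverage is asymptotically at least the nominal level. For $t\to\infty$, we prove that the interval is honest if and only if $t=o(m)$ and the sampling variance-covariance matrices are asymptotically proportional to one another. With the exact maximum likelihood estimator, the limiting worst-case coverage is at most one half in every design, even if only one eigenvalue of the true matrix is small. In that case early stopping restores honesty in every design. If $\log m\ll t\ll m$, early stopping changes the coverage at a fixed positive definite matrix by less than any power of $1/m$, so second-order accuracy is retained.

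**Key words**: Boundary parameter; early stopping; empirical best predictor; small area estimation; uniform coverage.

## 1 Introduction

Surveys are often asked to deliver estimates for areas in which they have few observations. The model of Fay and Herriot (1979) improves such estimates by linking the areas through a regression with random effects. Its multivariate version (Fay, 1987) also draws on related characteristics of the same area. Both kinds of borrowing are governed by the variance-covariance matrix $A$ of the random effects. See Rao and Molina (2015) for a general account.

Accurate intervals for small area means have been obtained by the parametric bootstrap (Hall and Maiti, 2006; Chatterjee et al., 2008; Chen et al., 2024) and by analytical corrections (Yoshimori and Lahiri, 2014; Ito and Kubokawa, 2018). Saegusa et al. (2020) developed the bootstrap interval for the multivariate model. These expansions keep $A$ away from singularity. Yet small variances and high correlations are the cases in which borrowing helps most. Zero estimates are also common enough to have prompted adjusted likelihood methods (Li and Lahiri, 2010).

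Our question comes from the data analysis of Saegusa et al. (2020). Their univariate variance estimate was zero in three of eight years, while their multivariate estimate, computed by the EM algorithm, was positive definite in every year. They attributed this stability to the related characteristics. There is another possible source: an EM iterate with a positive definite starting value is always positive definite, even when the algorithm is heading to a singular limit. Is the interval protected by the multivariate model, or by stopping the algorithm before it converges? And how many steps should be taken?

We show that the multivariate model alone does not protect it. With the exact maximum likelihood estimator, the worst-case coverage of a nominal 95% interval is asymptotically at most 50%. Stopping early does protect it, and we determine exactly when. The number of steps must be of smaller order than the number of areas, and the sampling variance-covariance matrices must be proportional. The second condition has no univariate counterpart, and it can be dropped when $A$ has at most one small eigenvalue.

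Several earlier ideas are related. Andrews (2000) showed that the bootstrap can fail at a boundary. Ekvall and Bottai (2025) and Shedden and Ekvall (2026) obtained uniformly valid score-based inference for the parameters of mixed models, whereas our target is a realized small area mean. The intervals of Burris and Hoff (2020) are exact whatever the linking model, but come from a different construction.

Early stopping of EM was used by Laird and Louis (1991) to smooth a nonparametric estimate of a prior. The slowness of EM is well known for small variance components (Meng and van Dyk, 1998) and for singular mixtures (Dwivedi et al., 2020; Wu and Zhou, 2021). Our proofs use the view of EM as mirror descent (Kunstner et al., 2021). To our knowledge, the effect of the number of steps on uniform coverage has not been studied.

Section 2 defines the interval and states the results. Section 3 applies them to two designs. All proofs are in the Appendix.

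## 2 Parametric Bootstrap Confidence Intervals after Finitely Many EM Steps

### 2.1 Multivariate Fay-Herriot model

For areas $i=1,\ldots,m$, the $s$-dimensional vectors $y_i$ of direct estimates and $\theta_i$ of small area means satisfy

$$
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\beta+v_i .
$$

The vectors $\varepsilon_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$ are all independent. The $s\times p$ matrices $X_i$ and the matrices $D_i$ are known, and $A\succeq0$ is unstructured. The dimensions $s$ and $p$ are fixed.

The target is $T=c^\top\theta=\sum_ic_i^\top\theta_i$. Given $y$, it is normal with mean $\mu(A,\beta)$ and variance $\sigma^2(A)$, where

$$
\mu(A,\beta)=\sum_ic_i^\top\{y_i-D_i(A+D_i)^{-1}(y_i-X_i\beta)\},
$$

$$
\sigma^2(A)=\sum_ic_i^\top\{D_i-D_i(A+D_i)^{-1}D_i\}c_i .
$$

### 2.2 Estimation of model parameters

For a candidate value $B\succeq 0$ of $A$, let $\hat\beta(B)$ be the generalized least squares estimator and put $r_i=y_i-X_i\hat\beta(B)$. The profile log-likelihood, multiplied by $2/m$, and its gradient are

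$$
\ell(B)=-\frac1m\sum_i\{\log\det(B+D_i)+r_i^\top(B+D_i)^{-1}r_i\},
$$

$$
G(B)=\frac1m\sum_i(B+D_i)^{-1}(r_ir_i^\top-B-D_i)(B+D_i)^{-1}.
$$

We use the EM algorithm (Dempster et al., 1977) with $\beta$ updated by generalized least squares, as in Laird and Ware (1982). One step replaces $B$ by $m^{-1}\sum_iE(v_iv_i^\top\mid y)$, evaluated at $(B,\hat\beta(B))$. This gives

$$
\hat A_{k+1}=\hat A_k+\hat A_kG(\hat A_k)\hat A_k .
$$

The starting value $\hat A_0$ is any fixed positive definite matrix. The estimator is $\hat A=\hat A_t$ for a nonrandom number of steps $t=t_m$. We allow $t=\infty$ and let $\hat A_\infty$ denote the maximum likelihood estimator, with ties broken by a fixed rule.

### 2.3 Confidence intervals via parametric bootstrap

Put $\hat\mu=\mu(\hat A,\hat\beta(\hat A))$ and $\hat\sigma=\sigma(\hat A)$. The distribution of $(T-\hat\mu)/\hat\sigma$ is symmetric and does not depend on $\beta$. Let $q_m(A)$ be the $1-\alpha$ quantile of its absolute value. The equal-tailed version of the interval of Saegusa et al. (2020) is

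$$
\hat\mu\pm\hat q\hat\sigma,\qquad \hat q=q_m(\hat A).
\tag{1}
$$

Thus every bootstrap sample is fitted with the same starting value and the same number of steps as the data. If $\hat\sigma=0$, which requires $t=\infty$, the absolute value of the pivot is taken to be infinite. If $\hat q=\infty$, the interval is the real line.

Let $\pi_t(A,c)$ be the coverage probability of (1) under the joint distribution of $(\theta,y)$. Fix $\kappa\ge1$. Let $\Omega$ be the set of pairs $(A,c)$ such that $0\preceq A\preceq\kappa I$, $\|c\|=1$, and at most $\kappa$ of the $c_i$ are nonzero. It includes single means and differences between areas. For $0<\eta\le\kappa$, let $\Omega_\eta$ be the subset on which the second smallest eigenvalue of $A$ is at least $\eta$.

The interval is *honest* over a set of pairs if

$$
\liminf_{m\to\infty}\ \inf_{(A,c)}\pi_t(A,c)\ge1-\alpha .
$$

We assume the following conditions throughout.

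- The $X_i$ are uniformly bounded, and the smallest eigenvalue of $m^{-1}\sum_iX_i^\top X_i$ is bounded away from zero.
- There are positive constants with $\underline\lambda I\preceq D_i\preceq\overline\lambda I$ for all $i$.
- The empirical distribution of $D_1,\ldots,D_m$ converges weakly to a distribution $\nu$.
- We have $s\ge2$ and $0<\alpha<1/2$.

Call the design *proportional* if $\nu$ is concentrated on the multiples of a single matrix. This holds, for example, if $D_i=D/n_i$ for area sample sizes $n_i$. Write $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *Let $t\to\infty$. The interval (1) is honest over $\Omega$ if and only if $t/m\to0$ and the design is proportional.*

The sufficiency proof also applies to $s=1$, where every design is proportional. The next result shows the cost of running the algorithm too long.

**Theorem 2.** *In every design, if $t/m\to\infty$, then*

$$
\limsup_{m\to\infty}\ \inf_\Omega\pi_t(A,c)\le\tfrac12 .
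$$

*For the maximum likelihood estimator, the same holds over each $\Omega_\eta$. In both statements it suffices to take $T=\theta_{11}$ and positive definite $A$.*

The matrices in Theorem 2 depend on $m$, so it does not contradict expansions at a fixed $A$. The last result collects what early stopping achieves without proportionality.

**Theorem 3.** *In every design, if $t\to\infty$ and $t/m\to0$, the following hold.*

*(a) The interval (1) is honest over each $\Omega_\eta$.*

*(b) Along every sequence in $\Omega$, we have $\hat q\hat\sigma=O_p\{\sigma(A)+t^{-1/4}\}$. If $\sqrt t\,\sigma^2(A)\to\infty$, then $\hat q\hat\sigma=z\sigma(A)\{1+o_p(1)\}$.*

*(c) If also $t/\log m\to\infty$, then $\pi_t(A,c)-\pi_\infty(A,c)=O(m^{-r})$ for every $r>0$ and every fixed $(A,c)\in\Omega$ with $A$ positive definite.*

By (b), the interval has asymptotically the length available with known parameters, unless $\sigma^2(A)$ is of order $t^{-1/2}$ or less. By (c), a polynomial bound on the coverage error for the maximum likelihood estimator, such as the $O(m^{-3/2})$ bound stated by Saegusa et al. (2020), carries over unchanged.

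The mechanism is as follows. After $t$ steps, EM leaves a small variance too large by an amount of order $t^{-1/2}$. This bias dominates the sampling error exactly when $t=o(m)$. The bootstrap corrects for it, but measures it at $\hat A$, where it is smaller than at $A$. Part of the bias therefore survives. In a proportional design the bias matrix is nonnegative definite, so the surviving part is conservative. In every other design it can be indefinite, and some intervals are too short.

## 3 Application

First take $D_i=I$, $T=\theta_{11}$, and a diagonal $A$ with $A_{11}=a/\sqrt t$, where $a>0$. Let $t\to\infty$ with $t=o(m)$. The Appendix shows that $\sqrt t\,\hat A_{11}$ converges in probability to $f(a)=a/r$, where $r\in(0,1)$ solves

$$
-\log(1-r)-r=a^2 .
$$

By (A12), the length of (1) relative to the interval with known parameters converges to $f(a)/\sqrt{a\,f(f(a))}$. Table 1 evaluates these formulas. The conservatism has practically disappeared once the variance reaches $2/\sqrt t$.

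**Table 1.** Limits for the nominal 95% interval under early stopping.

| $a$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $f(a)$ | 0.80 | 0.91 | 1.19 | 2.01 |
| $f(f(a))$ | 1.06 | 1.13 | 1.32 | 2.03 |
| Relative length | 1.55 | 1.21 | 1.03 | 1.00 |
| Coverage (%) | 99.8 | 98.2 | 95.7 | 95.0 |

Next take $s=2$, with $D_i=\operatorname{diag}(1,d)$ in half of the areas and $D_i=\operatorname{diag}(d,1)$ in the rest, where $d\ne1$. The operator $J(U)=\int D^{-1}UD^{-1}\,d\nu(D)$ multiplies diagonal entries by $(1+d^{-2})/2$ and off-diagonal entries by $1/d$. For $w=(1,-1)^\top/\sqrt2$,

$$
(1,1)\,J^{-1}(ww^\top)\,(1,1)^\top=-\frac{d(d-1)^2}{1+d^2}<0 .
$$

The proof of Theorem 1 then shows that the interval for $\theta_{11}+\theta_{12}$ has limiting coverage below $1-\alpha$ at $A=Lt^{-1/2}(I-ww^\top)$, for every large fixed $L$. Here the two random effects are small and perfectly correlated. The failure occurs even though the sampling errors are uncorrelated.

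## 4 Concluding Remarks

The number of EM steps is a statistical tuning parameter of the bootstrap interval. In proportional designs, the range $\log m\ll t\ll m$ gives positive definite estimates, honest coverage, and the usual accuracy at regular points, with no adjustment of the likelihood.

The failure in other designs is a property of the algorithm and can be removed by an explicit adjustment. For instance, one can raise all eigenvalues of $\hat A_\infty$ to at least $\lambda_m$, where $m^{-1/2}\ll\lambda_m\ll1$. The argument of Section A.3 then applies with $\Psi$ equal to this truncation, and criterion (A14) holds with $A_1=A_2=\Psi(A)$.

Our results are asymptotic and ignore Monte Carlo error. They do not prescribe a value of $t$ for a given $m$, and we make no claim about which mechanism operated in the income data of Saegusa et al. (2020). Data-dependent stopping rules, structured matrices $A$, and targets involving a growing number of areas are not covered.

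## Appendix

For symmetric matrices, write $\langle U,V\rangle=\operatorname{tr}(UV)$ and let $\|\cdot\|$ be the Frobenius norm. The positive and negative parts of $Z$ are $Z_+$ and $Z_-$. The letter $C$ denotes positive constants that do not depend on $m$, the step, or the point of $\Omega$.

We prove uniform statements by working along arbitrary sequences in $\Omega$. Since $\kappa$ is arbitrary and $\hat A$ is bounded with probability tending to one, these statements also apply to the bootstrap.

For positive definite matrices, define

$$
S(B,B')=\langle B,B'^{-1}\rangle-\log\det(BB'^{-1})-s\ge0,
$$

$$
\Lambda(B,B')=S(B,B')+S(B',B)=\langle B-B',B'^{-1}-B^{-1}\rangle .
$$

For sequences, $B\sim B'$ means that all eigenvalues of $BB'^{-1}$ tend to one. This is equivalent to $S(B,B')\to0$ and to $\Lambda(B,B')\to0$. We write $\sim_p$ for the version in probability.

Define the operator

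$$
J_B(U)=\frac1m\sum_i(B+D_i)^{-1}U(B+D_i)^{-1},
$$

and let $\bar J_B$ be the corresponding integral with respect to $\nu$. Uniformly over bounded $B\succeq0$, both are self-adjoint with spectrum in $[C^{-1},C]$, and $J_B-\bar J_B\to0$. Below, $J$ always denotes a self-adjoint operator with such a spectrum. We put $|U|_J^2=\langle U,JU\rangle$ and $|U|_*^2=\langle U,J^{-1}U\rangle$.

### A.1 Bounds on the EM iterates

Write $B_k=\hat A_k$, $P_k=B_k^{-1}$, $G_k=G(B_k)$, $H_k=B_k^{1/2}G_kB_k^{1/2}$ and $d_k=\|B_k-A\|$. Then $B_{k+1}=B_k^{1/2}(I+H_k)B_k^{1/2}$.

The M-step maximizes $-\log\det B-\langle B_{k+1},B^{-1}\rangle$ over $B$. The ascent inequality of EM therefore gives

$$
\ell(B_{k+1})-\ell(B_k)\ge S(B_{k+1},B_k)=\operatorname{tr}H_k-\log\det(I+H_k).
\tag{A1}
$$

Let $\zeta_i=v_i+\varepsilon_i$. On the event $m^{-1}\sum_i\|\zeta_i\|^2\le C$, the value $\ell(B_0)$ is bounded below. Also $\ell(B)\le-\log\det(B+\underline\lambda I)$. On this event, $A$ and all $B_k$, including $B_\infty$, therefore lie in a fixed set $\mathcal B=\{B\succeq0:\|B\|\le C\}$.

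Decompose the gradient as $G(B)=J_B(A-B)+\Xi(B)$, where

$$
\Xi(B)=\frac1m\sum_i(B+D_i)^{-1}(r_ir_i^\top-A-D_i)(B+D_i)^{-1}.
$$

Let $\delta$ be the $C^1$ norm of $\Xi$ on $\mathcal B$. We have $r_i=\zeta_i-X_i\{\hat\beta(B)-\beta\}$. Both $\hat\beta(B)-\beta$ and the version of $\Xi$ with $\zeta_i$ in place of $r_i$ are averages of independent centered terms, with coefficients that are smooth in $B$. Hence every derivative of $\Xi$ at every $B\in\mathcal B$ has $L^r$ norm $O(m^{-1/2})$, uniformly in $B$. Sobolev's inequality gives $E\delta^r=O(m^{-r/2})$ for every $r$.

Let $\mathcal E$ be the intersection of the event above with $\{\delta\le\delta_0\}$, for a small constant $\delta_0$. Then $\Pr(\mathcal E)=1-O(m^{-r})$ for every $r$.

Define $Z=A+J_A^{-1}\Xi(A)$, which need not be nonnegative definite. We have $\|Z-A\|\le C\delta$ and

$$
G(B)=J_A(Z-B)+O(\|B-A\|^2+\delta^2),\qquad B\in\mathcal B .
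\tag{A2}
$$

Replacing $r_i$ by $\zeta_i$ changes $\Xi(A)$ by $O_p(m^{-1})$. So, if $A\to A^\circ$, Lyapunov's theorem gives

$$
\sqrt m\,(Z-A)\Rightarrow N(0,2\bar J_{A^\circ}^{-1}),
\tag{A3}
$$

a nondegenerate normal law on the symmetric matrices.

**Lemma 1.** *On $\mathcal E$, we have $d_\infty\le C\delta$ and*

$$
d_j^2+\sum_{l\ge k}\|H_l\|^2\le C(d_k^2+\delta^2)\qquad(0\le k\le j\le\infty),
\tag{A4}
$$

$$
d_n^2\le C\{n^{-1}\log(n+1)+\delta^2\}\qquad(n\ge1).
$$

*Proof.* Integrating $G$ along the segment from $A$ to $B$ gives

$$
C^{-1}\|B-A\|^2-C\delta^2\le\ell(A)-\ell(B)\le C\|B-A\|^2+C\delta^2 .
$$

The $H_k$ are bounded, so the right side of (A1) is at least $C^{-1}\|H_k\|^2$. These two facts prove $d_\infty\le C\delta$ and (A4).

The matrix $B_{k+1}$ dominates the average conditional variance of the $v_i$, so $B_{k+1}\succeq(P_k+\underline\lambda^{-1}I)^{-1}$. It follows that $\|P_k\|\le C(k+1)$ and $I+H_k\succeq C^{-1}I$. Inverting the update gives

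$$
P_{k+1}-P_k=-G_k+R_k,\qquad R_k=G_kB_k^{1/2}(I+H_k)^{-1}B_k^{1/2}G_k .
\tag{A5}
$$

Since $G_kB_k^{1/2}=P_k^{1/2}H_k$ and $\|G_k\|\le C(d_k+\delta)$,

$$
\|R_k\|\le C(k+1)\|H_k\|^2,\qquad \|R_k\|\le C(d_k^2+\delta^2),\qquad\langle B_k,R_k\rangle\le C\|H_k\|^2 .
\tag{A6}
$$

The decomposition of $G$ and (A5) yield

$$
C^{-1}d_k^2-C\delta^2\le\langle G_k,A-B_k\rangle=\langle A,P_k-P_{k+1}\rangle+\langle A,R_k\rangle-\operatorname{tr}H_k .
\tag{A7}
$$

Divide (A7) by $k+1$ and sum over $k<n$. By summation by parts and $\langle A,P_k\rangle\ge0$, the first term on the right contributes at most $\langle A,P_0\rangle$. The second contributes at most $C\sum_k\|H_k\|^2\le C$. The third contributes at most $C$, by the Cauchy-Schwarz inequality. Thus $\min_{k<n}d_k^2\le C/\log(n+1)+C\delta^2$, and (A4) gives the same bound for $d_n^2$.

By (A6),

$$
\langle A,R_k\rangle\le C\|H_k\|^2+Cd_k(d_k^2+\delta^2).
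$$

If $\delta_0$ is small, the bound just obtained allows the cubic term to be absorbed into the left side of (A7) for all $k$ beyond a constant $k_0$. Put $V_k=\langle A,P_k\rangle+\log\det B_k$. Since $\operatorname{tr}H_k\ge\log\det(I+H_k)$, we obtain

$$
C^{-1}d_k^2\le V_k-V_{k+1}+C\|H_k\|^2+C\delta^2\qquad(k\ge k_0).
$$

Here $V_{k_0}\le C$ and $V_n\ge-C\log(n+1)$. Hence $\sum_{k<n}d_k^2\le C\log(n+1)+Cn\delta^2$, and (A4) completes the proof. ∎

### A.2 A matrix differential equation

Equations (A2) and (A5) suggest comparing EM with the solution of

$$
\dot P(u)=J\{P(u)^{-1}-Z\},\qquad P(0)=0 .
$$

In this section $Z$ is an arbitrary symmetric matrix. The equation is the gradient flow, in the norm $|\cdot|_*$, of the convex function $\varphi(P)=\langle Z,P\rangle-\log\det P$.

We use Théorème 3.2 of Brézis (1973), which states the following. For a proper lower semicontinuous convex function $\varphi$ on a Hilbert space, there is a unique continuous gradient flow $P$ from each point in the closure of its domain. For $u>0$, the flow is locally Lipschitz and lies in the domain of $\partial\varphi$. For every $Q$ in that domain,

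$$
|\partial^0\varphi(P(u))|\le|\partial^0\varphi(Q)|+|P(0)-Q|/u,
$$

where $\partial^0\varphi$ is the subgradient of least norm.

In our case $P(u)$ is positive definite for $u>0$. For $Q\succ0$ and $0\le u_0<u$, the inequality reads

$$
|P(u)^{-1}-Z|_J\le|Q^{-1}-Z|_J+\frac{|P(u_0)-Q|_*}{u-u_0}.
\tag{A8}
$$

Take $u_0=0$ and $Q=(Z_++u^{-1/2}I)^{-1}$, and then integrate the differential equation. This gives

$$
\|P(u)^{-1}-Z\|\le C(\|Z_-\|+u^{-1/2}),\qquad\|P(u)\|\le C(u\|Z_-\|+u^{1/2}).
\tag{A9}
$$

Define $F(Z;J)=P(1)^{-1}$. The next lemma controls relative errors in $F$, however different the eigenvalues of $Z$ are in size.

**Lemma 2.** *Consider a sequence of pairs $(Z,J)$ with $\|Z_-\|$ bounded. Let $\bar P$ be absolutely continuous on $[0,1]$ and positive definite on $(0,1]$, with $\dot{\bar P}=J(\bar P^{-1}-Z)+e$. Suppose that*

$$
\|\bar P(0)\|+\int_0^1\|e\|\,du+\int_{1/2}^1\|e\|^2\,du\to0 .
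$$

*Then $\bar P(1)^{-1}\sim F(Z;J)$. In particular, $F(Z';J')\sim F(Z;J)$ whenever $Z'-Z\to0$ and $J'-J\to0$.*

*Proof.* Write $B=P^{-1}$, $\bar B=\bar P^{-1}$ and $\rho=|\bar P(0)|_*+\int_0^1|e|_*\,du$. We have

$$
\frac12\frac d{du}|\bar P-P|_*^2=-\Lambda(\bar B,B)+\langle\bar P-P,J^{-1}e\rangle .
$$

Hence $\sup_u|\bar P-P|_*\le\rho$ and $\int_0^1\Lambda(\bar B,B)\,du\le\rho^2\to0$.

Fix $\epsilon\in(0,1/2)$. There are times $u_1\in[1-\epsilon,1]$ with $\bar B(u_1)\sim B(u_1)$. By (A9),

$$
\Lambda(B(1),B(u_1))\le\|B(1)-B(u_1)\|\,\|P(1)-P(u_1)\|\le C\epsilon .
$$

Therefore $S(B(1),\bar B(u_1))\le C\epsilon+o(1)$. Moreover,

$$
\frac d{du}S(B(1),\bar B)=-|\bar B-B(1)|_J^2-\langle\bar B-B(1),\,J(B(1)-Z)+e\rangle\le C(1+\|e\|^2).
$$

Integrating from $u_1$ to $1$ gives $S(B(1),\bar B(1))\le C\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim, let $\bar P$ be the flow for $(Z',J')$. By (A9), it satisfies the hypothesis with $\|e(u)\|\le o(1)u^{-1/2}$. ∎

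In dimension one, $J$ is multiplication by some $\gamma>0$. Write $f(a)=F(a;\gamma)$ and $b(a)=f(a)-a$. Separation of variables gives $f(a)>\max(a,0)$ and

$$
\gamma=\int_{f(a)}^\infty\frac{dx}{x^2(x-a)}=\int_{b(a)}^\infty\frac{dx}{x(x+a)^2}.
$$

The first integral shows that $f$ is strictly increasing. The second shows that $b$ is strictly decreasing. Thus $f$ is Lipschitz with constant one. Splitting the second integral at $a$ gives

$$
0<b(a)\le a\exp(1/2-\gamma a^2)\qquad\text{for }a\ge b(0).
\tag{A10}
$$

Say that a sequence $Z_n$ has *type* $(a,w)$ if its smallest eigenvalue tends to $a\in\mathbb R$, a corresponding unit eigenvector $w_n$ tends to $w$, and all other eigenvalues tend to $+\infty$. If also $V_n\to V$, then $Z_n+V_n$ has type $(a+w^\top Vw,w)$. Let $\Pi$ denote projection onto the nonnegative definite cone in the norm $|\cdot|_J$.

**Lemma 3.** *Let $Z_n$ have type $(a,w)$ and let $J_n\to J$. Put*

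$$
\gamma=1/\langle ww^\top,J^{-1}(ww^\top)\rangle,\qquad M=\gamma J^{-1}(ww^\top),
$$

*and define $b$ using this $\gamma$. Then*

$$
F(Z_n;J_n)-Z_n\to b(a)M,\qquad \Pi(Z_n)-Z_n\to a_-M .
$$

*Proof.* The matrix $M$ is the unique minimizer of $|U|_J$ subject to $w^\top Uw=1$.

Let $P_n$ be the flows and put $U_n=P_n^{-1}-Z_n$. By (A9), $\|U_n(u)\|\le Cu^{-1/2}$ on $(0,1]$. Hence the $P_n$ are equicontinuous. Pass to a uniformly convergent subsequence.

Since $P_nZ_n=I-P_nU_n$ is bounded, the limit has the form $p(u)ww^\top$. Multiplying this identity by $w_n$ on both sides gives $p(u)\{a+w^\top U_n(u)w\}\to1$. So $p(u)>0$ for $u>0$, and

$$
w^\top U_n(u)w\to1/p(u)-a .
$$

Pair the identity $J_n^{-1}P_n(u)=\int_0^uU_n$ with $ww^\top$. Dominated convergence gives $p(u)=\gamma\int_0^u(1/p-a)$. Thus $p$ is the scalar flow, and $w^\top U_n(1)w\to b(a)$.

Fix $u_0\in(0,1)$ and put $x=1/p(u_0)-a$. For large $n$, the matrix $Q_n=(Z_n+xM)^{-1}$ is positive definite, and it tends to $p(u_0)ww^\top$. By (A8),

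$$
\limsup_n|U_n(1)|_J\le x|M|_J .
$$

Let $u_0\to1$, so that $x\to b(a)$. The minimizing property of $M$ now forces $U_n(1)\to b(a)M$.

For the projection, $Z_n+xM$ is eventually positive definite whenever $x>a_-$. Hence $\limsup_n|\Pi(Z_n)-Z_n|_J\le a_-|M|_J$. Every limit point $U$ of $\Pi(Z_n)-Z_n$ also satisfies $a+w^\top Uw\ge0$. It must therefore equal $a_-M$. ∎

### A.3 Approximation of the estimator and the interval

**Lemma 4.** *If $t\to\infty$ and $t=O(m)$, then $\sqrt t\,\hat A_t\sim_pF(\sqrt t\,Z;\bar J_A)$, with $Z$ as in (A2).*

*Proof.* It suffices to work on $\mathcal E$ with $t\delta^2$ bounded. Then $\|(\sqrt t\,Z)_-\|$ is bounded.

Let $\bar P$ interpolate linearly the values $t^{-1/2}P_k$ at the times $k/t$. Between $k/t$ and $(k+1)/t$,

$$
\dot{\bar P}=\sqrt t\,(P_{k+1}-P_k),\qquad\bar P^{-1}=\sqrt t\,\{B_k+O(\|H_k\|)\}.
$$

By (A2), (A5) and (A6), $\bar P$ satisfies the equation in Lemma 2 for the pair $(\sqrt t\,Z,J_A)$. Its error satisfies $\|e\|\le C\sqrt t\,\Delta_k$, where $\Delta_k=d_k^2+\delta^2+\|H_k\|$.

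Apply Lemma 1, splitting $\sum_k\|H_k\|$ at $k_1=\lceil\sqrt t\rceil$ and using the Cauchy-Schwarz inequality on each part. This gives

$$
\int_0^1\|e\|\,du\le\frac C{\sqrt t}\sum_{k<t}\Delta_k\le C\Big\{\frac{\log^2t}{\sqrt t}+t^{-1/4}+d_{k_1}+\delta\Big\}\to0,
$$

$$
\int_{1/2}^1\|e\|^2\,du\le C\sum_{\lfloor t/2\rfloor\le k<t}\Delta_k^2\le\frac{C\log^2t}t\to0 .
$$

Also $\bar P(0)\to0$. Lemma 2 gives the claim with $J_A$, and its last assertion replaces $J_A$ by $\bar J_A$. ∎

The function $\sigma^2(B)$ is increasing, concave and Lipschitz on the cone, with $\sigma^2(0)=0$. Consequently $B\sim B'$ implies $\sigma(B)/\sigma(B')\to1$. We also have

$$
(1+\|B\|/\underline\lambda)^{-1}\sum_ic_i^\top Bc_i\le\sigma^2(B)\le\sum_ic_i^\top Bc_i .
$$

Because $c$ involves boundedly many areas,

$$
T-\hat\mu=\sigma(A)\xi+O_p(\|\hat A-A\|+m^{-1/2}).
\tag{A11}
$$

Here $\xi$ is standard normal and independent of $y$, and the remainder is a function of $y$.

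For the rest of this section let $t\to\infty$ with $t=o(m)$, and put

$$
\Psi(A)=t^{-1/2}F(\sqrt t\,A;\bar J_A).
$$

Since $\sqrt t\,(Z-A)\to_p0$, Lemmas 2 and 4 give $\hat A\sim_p\Psi(A)$. By (A9),

$$
\Psi(A)\succeq C^{-1}t^{-1/2}I,\qquad\|\Psi(A)-A\|\le Ct^{-1/2}.
$$

So the ratio $\sigma(A)/\sigma(\Psi(A))$ is bounded above. Its value at $\hat A$ is also bounded away from zero with probability tending to one.

By Lemma 1, the remainder in (A11) is $o_p(t^{-1/4})$, which is $o_p(\hat\sigma)$. The pivot therefore equals $\xi\,\sigma(A)/\sigma(\Psi(A))+o_p(1)$. It follows that, uniformly,

$$
q_m(A)=z\,\sigma(A)/\sigma(\Psi(A))+o(1).
$$

Evaluating this at $\hat A$ gives

$$
\hat q\hat\sigma=z\,\frac{\sigma^2(\hat A)}{\sigma(\Psi(\hat A))}\{1+o_p(1)\}.
\tag{A12}
$$

Write $\psi(x)=2\Phi(x)-1$, with $\psi(\infty)=1$. Conditioning on $y$ in (A11) now gives

$$
\pi_t(A,c)=E\,\psi\left(\frac{z\,\sigma^2(\hat A)}{\sigma(A)\,\sigma(\Psi(\hat A))}\right)+o(1).
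\tag{A13}
$$

This yields a criterion for honesty. Suppose there are nonrandom matrices $A_1,A_2$ with

$$
\hat A\sim_pA_1,\qquad\Psi(\hat A)\sim_pA_2,\qquad A+A_2\preceq2A_1 .
\tag{A14}
$$

By monotonicity and concavity,

$$
\sigma^2(A_1)\ge\tfrac12\{\sigma^2(A)+\sigma^2(A_2)\}\ge\sigma(A)\sigma(A_2).
$$

Hence (A13) gives $\liminf\pi_t(A,c)\ge1-\alpha$.

### Proof of Theorem 1

*Sufficiency.* The algorithm and the interval are equivariant under a common invertible linear transformation of the $y_i$. We may therefore assume that $\nu$ is concentrated on the matrices $dI$.

In an eigenbasis of $A$, the flow defining $\Psi(A)$ is then diagonal. The coordinate belonging to an eigenvalue $a$ follows the scalar flow with rate $\gamma(a)=\int(a+d)^{-2}\,d\nu$. Uniformly in bounded $a\ge0$,

$$
F(\sqrt t\,a;\gamma(a))\big/F(\sqrt t\,a;\gamma(0))\to1 .
$$

Indeed, this follows from Lemma 2 if $a\to0$, and from (A9) if $\sqrt t\,a\to\infty$.

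Define $f$ with rate $\gamma(0)$, and let $f_t(a)=t^{-1/2}f(\sqrt t\,a)$ act on matrices through their eigenvalues. We have shown that $\Psi(A)\sim f_t(A)$ uniformly. Put $A_1=f_t(A)$ and $A_2=f_t(A_1)$, so that $\hat A\sim_pA_1$.

If $B$ and $B'$ have eigenvalues $x_j$ and $x'_k$, with orthonormal eigenvectors $w_j$ and $w'_k$, then

$$
\Lambda(B,B')=\sum_{j,k}(w_j^\top w'_k)^2\,\frac{(x_j-x'_k)^2}{x_jx'_k}.
$$

The function $f_t$ has Lipschitz constant one and satisfies $f_t(x)\ge x$. Applying it to both matrices therefore cannot increase $\Lambda$. Hence $\Psi(\hat A)\sim_pf_t(\hat A)\sim_pA_2$.

Finally, $b$ is decreasing and $f(a)>a$, so

$$
2A_1-A-A_2=t^{-1/2}\{b(\sqrt t\,A)-b(f(\sqrt t\,A))\}\succeq0 .
$$

This verifies (A14).

For necessity, put $J=\bar J_0$ and $F=F(\cdot\,;J)$. We use targets $T=c_1^\top\theta_1$ and write $U_c=c_1^\top Uc_1$ for any matrix $U$.

*Necessity of proportionality when $t=o(m)$.* Suppose first that $J^{-1}(ww^\top)\succeq0$ for every $w$. Then $J$ maps the nonnegative definite cone bijectively onto itself, so it preserves extreme rays. Hence

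$$
J(ww^\top)=\int D^{-1}ww^\top D^{-1}\,d\nu(D)
$$

has rank one for every $w\ne0$. For $D,D'$ in the support of $\nu$, every nonzero vector is then an eigenvector of $D'D^{-1}$. This means that the design is proportional.

In a design that is not proportional, we can therefore choose unit vectors $w$ and $c_1$ with $M_c<0$, where $M$ is as in Lemma 3. They are not parallel, since $w^\top Mw=1$.

Take $A=t^{-1/2}Y$ with $Y=L(I-ww^\top)$. By (A13) and Lemma 2,

$$
\pi_t(A,c)\to\psi\Big(z\,F(Y)_c\big/\sqrt{Y_c\,F(F(Y))_c}\Big).
$$

Let $L\to\infty$, so that $Y_c\to\infty$. Two applications of Lemma 3 give

$$
F(Y)=Y+b(0)M+o(1),\qquad F(F(Y))=F(Y)+b(f(0))M+o(1).
$$

Consequently

$$
\{F(Y)_c\}^2-Y_c\,F(F(Y))_c=Y_c\big[\{b(0)-b(f(0))\}M_c+o(1)\big].
$$

This is negative for large $L$, so the limiting coverage is below $1-\alpha$.

*Necessity of $t=o(m)$.* If $t/m\not\to0$, pass to a subsequence on which $t/m\to\tau\in(0,\infty]$. The case $\tau=\infty$ follows from Theorem 2, whose proof below does not use Theorem 1. Let $\tau<\infty$.

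Suppose $\sqrt t\,A\to Y$ with $Y_c>0$. By Lemma 4 and (A3), $\sqrt t\,\hat A\Rightarrow\hat Y=F(Y+W)$, where $W\sim N(0,2\tau J^{-1})$. By (A11), $q_m(A)$ converges to the unique solution $q=q(Y)$ of

$$
E\,\psi\big(q\sqrt{\hat Y_c/Y_c}\big)=1-\alpha .
$$

Since $\hat Y$ is positive definite, the extended continuous mapping theorem shows that the coverage converges to

$$
\pi(Y)=E\,\psi\big(q(\hat Y)\sqrt{\hat Y_c/Y_c}\big).
$$

Put $U=\hat Y-Y$ and $\Gamma(Y)=EU_c$. By (A9), $\|U\|\le C(1+\|W\|)$ uniformly in $Y\succeq0$. Thus $\Gamma$ is bounded, and the event $|U_c|>Y_c/2$ has probability $O(Y_c^{-2})$. Taylor expansion outside this event gives, as $Y_c\to\infty$,

$$
q(Y)=z\Big\{1-\frac{\Gamma(Y)}{2Y_c}\Big\}+O(Y_c^{-2}).
$$

Apply this formula at $\hat Y$. Outside the same event,

$$
q(\hat Y)\sqrt{\hat Y_c/Y_c}=z\Big\{1+\frac{U_c-\Gamma(\hat Y)}{2Y_c}\Big\}+O\Big(\frac{1+U_c^2}{Y_c^2}\Big).
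$$

With $\phi$ the standard normal density, it follows that

$$
\pi(Y)=1-\alpha+\frac{z\phi(z)}{Y_c}\{\Gamma(Y)-E\,\Gamma(\hat Y)\}+O(Y_c^{-2}).
\tag{A15}
$$

Fix a unit vector $w$. Choose $c_1$ close to $w$ but not parallel to it, so that $M_c>0$. Take $Y=L(I-ww^\top)+hww^\top$. Put $\omega=w^\top Ww$ and $g(h)=E\,b(h+\omega)$.

As $L\to\infty$, the matrix $Y$ has type $(h,w)$, and by Lemma 3 the matrix $\hat Y$ has type $(f(h+\omega),w)$. Lemma 3 and dominated convergence give

$$
\Gamma(Y)-E\,\Gamma(\hat Y)\to M_c\{g(h)-E\,g(f(h+\omega))\}.
$$

We claim that this limit is negative for some $h>0$. The function $g$ is positive and decreasing. By (A10) and the Lipschitz property of $b$, we have $g(h)\le Ce^{-h^2/C}$ for $h\ge0$. For large $h$ we also have $f(h-2)\le h-1$, so

$$
E\,g(f(h+\omega))\ge\Pr(\omega\le-2)\,g(h-1).
$$

If the claim failed, then $g(h)\ge\Pr(\omega\le-2)\,g(h-1)$ for all large $h$. This allows at most exponential decay, which contradicts the bound on $g$.

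Choose $h$ as in the claim, and then choose $L$ large. Formula (A15) gives $\pi(Y)<1-\alpha$. ∎

### Proof of Theorem 2

Take $T=\theta_{11}$ and $J=\bar J_0$.

*Step 1: the limit of the estimator.* Suppose $\sqrt m\,A\to Y$. Lemma 4 with $m$ steps gives $d_m=O_p(m^{-1/2})$. By (A4), $d_j=O_p(m^{-1/2})$ uniformly in $j\ge m$. Integrating (A2) gives

$$
\ell(B)=\ell(A)+\tfrac12|A-Z|_J^2-\tfrac12|B-Z|_J^2+o_p(m^{-1}),
\tag{A16}
$$

uniformly for $B-A=O(m^{-1/2})$.

For any symmetric $Z'$, inequality (A8) with $Q=\{\Pi(Z')+I\}^{-1}$ gives

$$
|F(Z';J)-Z'|_J\le|\Pi(Z')-Z'|_J+C .
$$

For each fixed integer $K$, eventually $\ell(\hat A_t)\ge\ell(\hat A_{Km})$. Combining this with (A16) and Lemma 4 for $Km$ steps, we obtain

$$
\sqrt m\,|\hat A_t-Z|_J\le\sqrt m\,|\Pi(Z)-Z|_J+CK^{-1/2}+o_p(1).
$$

Every $B\succeq0$ satisfies $|B-\Pi(Z)|_J^2\le|B-Z|_J^2-|\Pi(Z)-Z|_J^2$. Since $K$ is arbitrary,

$$
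\hat A_t=\Pi(Z)+o_p(m^{-1/2}).
\tag{A17}
$$

Thus $\sqrt m\,\hat A\Rightarrow\hat Y=\Pi(Y+W)$, where $W\sim N(0,2J^{-1})$. By (A11),

$$
m^{1/4}(T-\hat\mu,\ \hat\sigma)\Rightarrow(\xi\,Y_{11}^{1/2},\ \hat Y_{11}^{1/2}).
\tag{A18}
$$

*Step 2: the bound over $\Omega$.* Take $A=m^{-1/2}Y$ with $Y=\operatorname{diag}(h,L,\ldots,L)$ and $h>0$. Fix a value of $W$ with $W_{11}<-h$. Then $Y+W$ lies outside the cone, so its projection $\hat Y$ is singular.

By Lemma 3, as $L\to\infty$, the matrix $\hat Y-\operatorname{diag}(0,L,\ldots,L)$ converges to some $V$ with $V_{11}=0$. The Schur complement of the lower block of $\hat Y$ vanishes, and hence $\hat Y_{11}=O(1/L)$.

Let $W^*$ be an independent copy of $W$, and put $\hat Y^*=\Pi(\hat Y+W^*)$. Lemma 3 gives

$$
\hat Y^*_{12}\to V_{12}+W^*_{12}+(W^*_{11})_-M_{12}.
$$

This limit is almost surely nonzero, because $W^*_{12}$ has a density given $W^*_{11}$. Since $\hat Y^*_{11}\ge(\hat Y^*_{12})^2/\hat Y^*_{22}$, we have $\liminf_LL\hat Y^*_{11}>0$ almost surely. So there is a finite $q_0=q_0(W)$ such that, for all large $L$,

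$$
\Pr\big(\xi^2\hat Y_{11}<q_0^2\,\hat Y^*_{11}\mid W\big)>1-\alpha .
$$

By (A18) and the portmanteau theorem, $\limsup_mq_m(A')\le q_0$ whenever $\sqrt m\,A'\to\hat Y$.

The conditional coverage given $y$ is at most $\min\{1,\hat q\hat\sigma/\sigma(A)\}$, read as one if $\hat q=\infty$. This bound is a function of $\hat A$. Use a Skorokhod representation of $\sqrt m\,\hat A\Rightarrow\hat Y$. On the event $W_{11}<-h$ and for large $L$, the upper limit of the bound is at most $q_0(\hat Y_{11}/h)^{1/2}$, which tends to zero as $L\to\infty$. Fatou's lemma gives

$$
\limsup_{L\to\infty}\ \limsup_{m\to\infty}\ \pi_t(A,c)\le\Pr(W_{11}\ge-h).
$$

The right side tends to $1/2$ as $h\downarrow0$.

*Step 3: the bound over $\Omega_\eta$ for $t=\infty$.* Put $A^\circ=\operatorname{diag}(0,\eta,\ldots,\eta)$ and now let $J=\bar J_{A^\circ}$. Consider any true values $A=A^\circ+O(m^{-1/2})$. Lemma 1 gives $d_\infty=O_p(m^{-1/2})$, and (A16) still holds. Comparing $\ell(\hat A_\infty)$ with $\ell(\Pi(Z))$ proves (A17).

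Apply Lemma 3 to $\sqrt m\,Z$, along subsequences on which $\sqrt m\,(A-A^\circ)$ converges. As in Step 2, the limit law of $\sqrt m\,\hat A_{12}$ has no atom at zero. Hence $1/\hat\sigma=O_p(\sqrt m)$. If $A$ is also singular, then $A_{11}=O(1/m)$, and (A11) gives $T-\hat\mu=O_p(m^{-1/2})$. Thus $q_m(A)=O(1)$ along every singular sequence $A=A^\circ+O(m^{-1/2})$.

Now take $A=\operatorname{diag}(hm^{-1/2},\eta,\ldots,\eta)$ and fix $\epsilon>0$. A nonsingular maximizer satisfies $G(\hat A)=0$, and so equals $Z+O_p(m^{-1})$ by (A2). Therefore $\hat A$ is singular on the event $\sqrt m\,Z_{11}<-\epsilon$, apart from a set of vanishing probability.

On that event $\hat q\hat\sigma=O_p(m^{-1/2})$, whereas $\sigma(A)$ has exact order $m^{-1/4}$. Hence, with $W\sim N(0,2J^{-1})$,

$$
\limsup_m\pi_\infty(A,c)\le\Pr(W_{11}\ge-h-\epsilon).
$$

Let $h$ and $\epsilon$ decrease to zero. ∎

### Proof of Theorem 3

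*(a)* Given a sequence in $\Omega_\eta$, pass to a subsequence on which $A\to A^\circ$ and $\sqrt t\,\lambda_{\min}(A)\to a\in[0,\infty]$. If $a=\infty$, the bound $\|\Psi(A)-A\|\le Ct^{-1/2}$ shows that (A14) holds with $A_1=A_2=A$.

Otherwise we may assume that $\sqrt t\,A$ has type $(a,w)$. Lemma 3 with $J=\bar J_{A^\circ}$ gives

$$
\sqrt t\,\Psi(A)=\sqrt t\,A+b(a)M+o(1).
$$

This sequence has type $(f(a),w)$. The relation $\sim$ preserves type, so $\sqrt t\,\hat A$ has the same type in probability. A second application of Lemma 3 gives

$$
\sqrt t\,\Psi(\hat A)=\sqrt t\,\hat A+b(f(a))M+o_p(1).
$$

If $Z_n$ has type $(a',w)$ with $a'>0$, then $Z_n^{-1/2}\to ww^\top/\sqrt{a'}$. Hence $Z_n+V_n\sim Z_n$ whenever $V_n$ is bounded and $w^\top V_nw\to0$. Up to $\sim_p$, we may therefore replace $M$ by $ww^\top$ in both displays. Since $b(f(a))<b(a)$, criterion (A14) holds with

$$
A_1=A+t^{-1/2}b(a)ww^\top,\qquad A_2=A_1+t^{-1/2}b(f(a))ww^\top .
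$$

*(b)* Both $\sigma^2(\hat A)$ and $\sigma^2(\Psi(\hat A))$ equal $\sigma^2(A)\{1+o_p(1)\}+O_p(t^{-1/2})$. The ratio $\sigma(\hat A)/\sigma(\Psi(\hat A))$ is bounded on $\mathcal E$. Both assertions follow from (A12).

*(c)* Let the true value $A'$ range over a compact neighborhood $\mathcal N$ of $A$ inside the positive definite cone. The Hessian of $\ell$ at $B$ is $-J_B+O(\|B-A'\|+\delta)$.

Take $\delta_0$ small. By Lemma 1, on $\mathcal E$ the matrix $B_\infty$ and all iterates beyond a constant index lie in a small ball around $A'$. On this ball $\ell$ is strongly concave and $B\succeq C^{-1}I$. There, (A1) gives

$$
\ell(B_{k+1})-\ell(B_k)\ge C^{-1}\|G_k\|^2\ge C^{-2}\{\ell(B_\infty)-\ell(B_k)\}.
$$

Thus $\|\hat A_t-\hat A_\infty\|\le Ce^{-t/C}$, which is $O(m^{-r})$ for every $r$. On $\mathcal E$, the quantities $\hat\mu$ and $\hat\sigma$ are Lipschitz in $\hat A$ on this ball, with constant $O(\sqrt m)$. Their values for the two estimators therefore also differ by $O(m^{-r})$.

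Given $y$, the variable $T$ is normal with variance bounded above and away from zero. So the distribution functions of the two absolute pivots differ by $O(m^{-r})$ on compact sets. Since $\hat\mu$ and $\hat\sigma$ are consistent, both quantiles tend to $z$, and both densities are bounded below near $z$. The two functions $q_m$ therefore differ by $O(m^{-r})$ uniformly on $\mathcal N$.

By Pinsker's inequality, the laws of $(\theta,y)$ at $A',A''\in\mathcal N$ are within $C\sqrt m\,\|A'-A''\|$ in total variation. Each function $q_m$ is thus Lipschitz on $\mathcal N$ with constant $O(\sqrt m)$.

It follows that the endpoints of the two intervals differ by $O(m^{-r})$ outside an event of probability $O(m^{-r})$, for every $r$. The bounded conditional density of $T$ completes the proof. ∎
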